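\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
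\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\blkdiag}{blkdiag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}

\title{Multi-Channel Factor Analysis: Identifiability of the Fitted Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-Channel Factor Analysis (MFA) splits a covariance matrix into signal, interference, and noise. Stanton et al.\ \cite{stanton} gave conditions under which this split is unique for almost every covariance in the model. A fitted covariance, however, is selected by optimization and need not be typical. This paper asks when the fit itself is identified. An explicit condition on the channel sizes and factor numbers is shown to be necessary and sufficient for every full-rank stationary point of the Gaussian likelihood to be globally identified, with nonsingular Fisher information, for almost every input covariance. Generic global identifiability does not imply this condition. When it holds, the maximum likelihood decomposition is almost surely unique. It is also consistent and asymptotically normal for almost every population covariance, without any assumption that the model is correct and with Heywood cases included.
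\end{abstract}

\section{Introduction}

Factor analysis (FA) describes a covariance matrix as a low-rank matrix plus a diagonal one. \emph{Multi-channel} factor analysis (MFA), due to Ram\'irez et al.\ \cite{ramirez}, adds a block-diagonal term with low-rank blocks. This allows a signal seen by all channels to be told apart from interference confined to one. The three terms are estimated by maximizing a Gaussian likelihood and are then interpreted separately.

Stanton et al.\ \cite{stanton} supported this practice with conditions for \emph{generic} identifiability, under which only a null set of parameters gives a covariance with several decompositions. Their consistency theorem allows a population covariance outside the model, provided that its best approximation in the model is unique and avoids this null set. That proviso is assumed, and genericity alone does not justify it, because optimization can send an open set of inputs to an exceptional point. For example, the point of the curve $\{(t^2,t^3)\}$ nearest to $(x,y)$ is the cusp for all $(x,y)$ close to $(-1,0)$. The same concern arises in finite samples when the model is correct, since the sample covariance lies outside the model.

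The question studied here is whether fitting MFA to almost any covariance matrix gives an identified result. Iterative methods can in general only be expected to reach a stationary point, so all stationary points are considered. The contributions are
\begin{enumerate}
\item A necessary and sufficient condition for all full-rank stationary points to be identified and to have nonsingular information, for almost every input.
\item Under that condition, almost sure uniqueness of the maximum likelihood decomposition when there are at least as many samples as sensors.
\item Under the same condition, consistency and asymptotic normality for almost every population covariance.
\end{enumerate}

The condition can fail in a generically globally identifiable model. For equal channels, on the other hand, it can admit many more factors than the global identifiability guarantee of \cite{stanton}. In the two configurations worked out there, the number of common factors rises from $9$ to $12$ and from $14$ to $23$, and both new values are optimal.

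\subsection{Notation}
Write $\tau(x)=x(x+1)/2$ and $(x)_+=\max\{x,0\}$. The symmetric, positive definite, and diagonal $n\times n$ matrices are $\Sym(n)$, $\mathrm{PD}(n)$, and $\mathrm{Diag}(n)$. For a subspace $\cK$, the symmetric matrices with image in $\cK$ form $\Sym(\cK)$. The $c$th diagonal block of $\Om$ is $\Om_{cc}$, and its $i$th diagonal entry is $[\Om]_{ii}$. A matrix belonging to one channel is padded with zeros where needed. FCR stands for full column rank, and \emph{null} refers to Lebesgue measure.

\section{Model}

\subsection{Description}
There are $C$ channels. Channel $c$ has $n_c$ sensors and observes $\x_c=\A_c\mathbf f+\B_c\mathbf g_c+\mathbf u_c$. The $r_0$ common factors $\mathbf f$ and the $r_c$ distinct factors $\mathbf g_c$ have unit variance, and all factors and noise entries are uncorrelated. Stack the $\A_c$ into $\A$ and put $\B=\blkdiag(\B_1,\dots,\B_C)$. The covariance of all $n=\sum_c n_c$ sensors is
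\begin{equation}
\R(\theta)=\A\A^\tran+\B\B^\tran+\bPhi ,
\end{equation}
where $\bPhi\succeq\zero$ is diagonal. We call $\theta=(\A\A^\tran,\B\B^\tran,\bPhi)$ a \emph{triple}. It is \emph{full} if $\A$ and every $\B_c$ have FCR.

Let $\mathbf n=(n_1,\dots,n_C)$ and $\mathbf r=(r_0,r_1,\dots,r_C)$, and define
\begin{equation}
\begin{aligned}
k&=n-r_0, & d_c&=\tau(n_c-r_c)-n_c,\\
N&=\tau(n), & p_c&=\tau(n_c)-d_c .
\end{aligned}
\end{equation}
Channel $c$ has $p_c$ interference and noise parameters. With $p=\sum_c p_c$, the full triples depend on $L=N-\tau(k)+p$ parameters.

It is assumed throughout that $1\le r_0\le n$, $1\le r_c\le n_c$, and $d_c>0$. The last inequality places each channel strictly below its own Ledermann bound, and it implies $n_c-r_c\ge3$.

\subsection{Estimation}
Fix a noise floor $\epsilon\ge0$. A triple is \emph{admissible} if $\bPhi\succeq\epsilon\I$ and $\R(\theta)\succ\zero$. Given a sample or population covariance $\bS\in\mathrm{PD}(n)$, MFA minimizes
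\begin{equation}
\ell(\bS;\theta)=\log\det\R(\theta)+\tr\R(\theta)^{-1}\bS
\end{equation}
over admissible triples. The gradient with respect to $\R$ is the \emph{residual}
\begin{equation}\label{eq:resid}
\Om=\R^{-1}(\R-\bS)\R^{-1}.
\end{equation}
An admissible triple is \emph{stationary} for $\bS$ if it satisfies the first-order conditions
\begin{equation}\label{eq:stat}
\begin{gathered}
\Om\A=\zero,\qquad \Om_{cc}\B_c=\zero,\\
[\Om]_{ii}\ge0,\qquad [\Om]_{ii}([\bPhi]_{ii}-\epsilon)=0
\end{gathered}
\end{equation}
for all $c$ and $i$. The sensors with $[\bPhi]_{ii}=\epsilon$ are the \emph{Heywood cases} of the triple.

\section{Identifiability of the Fit}

\subsubsection{Definitions}
A triple is \emph{identified} if no other triple, admissible or not, has the same sum. For a matrix $\X$, let $\cT(\X)$ be the space of all $\X\Y^\tran+\Y\X^\tran$ with $\Y$ of the same size. A triple is \emph{regular} if the sum
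\begin{equation}\label{eq:tangent}
\cT(\A)+\cT(\B_1)+\dots+\cT(\B_C)+\mathrm{Diag}(n)
\end{equation}
is direct. Equivalently, the Fisher information is nonsingular on the manifold of triples with the same ranks.

\subsubsection{Connections to Previous Results}
For single-channel FA, generic identifiability was settled locally by Shapiro \cite{shapiro} and globally by Bekker and ten Berge \cite{bekker}. Results for structured loadings include \cite{stanton,sparse,cui}. These identifiability results describe points of the model and do not say which points an optimizer selects.

The theory of misspecified likelihoods \cite{white} assumes a unique optimal parameter. There are general theorems on almost sure uniqueness \cite{cox} and on generic semialgebraic optimization \cite{dil}. They work by perturbing the data, which cannot break a tie between two triples with the same sum. The stationary points of particular small FA models have been found to be finite in number \cite{dss} or to form curves \cite{gross}. We know of no earlier general criterion.

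\subsubsection{Sources of the Methods}
Three ideas are borrowed. Deducing global uniqueness from a normal vector of maximal rank is Connelly's stress argument \cite{connelly}, which has a counterpart for tensors \cite{co}. Proving irreducibility by bounding the dimensions of strata follows the pattern of \cite{cb}. Passing to a smaller problem on the kernel of a linear map is used in \cite{schofield,ps}.

\subsection{Stationary Triples}
The residual of a full stationary triple has some rank $\rho\le k$. When $\rho$ is small, the equations \eqref{eq:stat} for a channel become partly redundant. To count the redundancies, put $\xi(b,w)=b(w-b)-\binom b2$ and
\begin{equation}\label{eq:alpha}
\alpha_c(\rho)=\max_{(r_c-\rho/2)_+\le b\le r_c}\xi(b,\,n_c+r_c-\rho),
\end{equation}
where $b$ is an integer. A second kind of redundancy occurs when $\Om_{cc}=\zero$. For this case put
\begin{equation}
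\beta_c(\rho)=\tau\big((n_c-\lceil\rho/2\rceil)_+\big)-d_c
\end{equation}
if $\rho\le2(n-n_c)$, and $\beta_c(\rho)=-\infty$ otherwise. Finally, let $e_c(\rho)=\max\{\alpha_c(\rho),\beta_c(\rho)\}$.

\begin{condition}\label{cond}
The following inequalities hold.
\begin{enumerate}
\item[(a)] $r_0+r_c\le n-n_c$ for every channel.
\item[(b)] $\beta_c(k)<0$ for every channel.
\item[(c)] $\sum_c e_c(\rho)<\tau(k-\rho)$ for $\rho=0,\dots,k-1$.
\end{enumerate}
\end{condition}

Since $e_c(0)=p_c$, the case $\rho=0$ of (c) is the strict parameter count $L<N$.

\begin{theorem}\emph{(Identification of Stationary Triples)}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(i)] Condition \ref{cond} holds.
\item[(ii)] For almost every $\bS\in\mathrm{PD}(n)$, every full stationary triple is regular and identified.
\item[(iii)] For almost every $\bS\in\mathrm{PD}(n)$, every full stationary triple is regular.
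\end{enumerate}
If they fail, every $\bS$ in some nonempty open set has a full stationary triple that has no Heywood cases and is not regular.
\end{theorem}
\begin{proof}
The proof is in the Appendix.
\end{proof}

The restriction to full triples is needed because a stationary triple of any smaller model is also stationary in the larger one.

The proof studies the pairs $(\theta,\Om)$ that solve the equations in \eqref{eq:stat}. Lowering the rank of $\Om$ from $k$ to $\rho$ costs $\tau(k-\rho)$ dimensions, while the channels give back at most $\sum_c e_c(\rho)$. Under Condition \ref{cond} the cost is always greater. The pairs then form a single irreducible family of dimension $N$, whose exceptional members account for only a null set of inputs. When the condition fails, the work lies in showing that a degenerate family has real members and reaches an open set of inputs.

Generic identifiability in the sense of \cite{stanton} is obtained along the way.

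\begin{proposition}\label{prop:generic}
Under Condition \ref{cond}, for almost every $(\A,\B)$ and every $\bPhi$, the triple is regular and identified.
\end{proposition}
\begin{proof}
This is shown in the proof of Lemma \ref{lem:irred}.
\end{proof}

The converse is false. Take $\mathbf n=(13,5)$ and $\mathbf r=(1,5,1)$. Each channel has $n_c=2(r_0+r_c)+1$, so the row-deletion criterion of \cite{ar} generically identifies $\bPhi$. As $r_0+r_c\le n_c$, signal and interference are then generically separable \cite[Prop.~2]{stanton}. Yet (a) fails for the first channel. For an open set of inputs, the proof of Theorem \ref{thm:main} gives a full stationary triple whose common factor loads on that channel only. Rotating this factor with the interference gives a continuum of triples with the same sum.

\subsection{The Minimizing Triple}
A minimizer can have Heywood cases and can lose rank. The next theorem covers both possibilities.

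\begin{theorem}\emph{(Uniqueness of the Fit)}\label{thm:min}
Under Condition \ref{cond}, there is an open set $\mathcal G\subset\mathrm{PD}(n)$ with null complement on which the following hold.
\begin{enumerate}
\item[(i)] There are finitely many stationary triples, and all are regular.
\item[(ii)] Exactly one triple $\hat\theta(\bS)$ minimizes $\ell$.
\item[(iii)] The map $\hat\theta$ is real analytic. Its ranks and its Heywood cases are locally constant.
\item[(iv)] The triple $\hat\theta(\bS)$ is full and identified unless some channel consists entirely of Heywood cases.
\end{enumerate}
In the other direction, if no full triple is regular, then every $\bS$ in some nonempty open set has infinitely many minimizing triples.
\end{theorem}
\begin{proof}
The proof is in the Appendix.
\end{proof}

\section{Asymptotics}

Let $\x_1,\x_2,\dots$ now denote i.i.d.\ all-channel observations with mean zero and covariance $\bSig\succ\zero$, and let $\bS_T=T^{-1}\sum_{t\le T}\x_t\x_t^\tran$. No factor structure is assumed for $\bSig$. The target of estimation is $\hat\theta(\bSig)$, the admissible triple closest to $\bSig$ in Gaussian Kullback--Leibler divergence.

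\begin{theorem}\emph{(Estimation under Misspecification)}\label{thm:asym}
Suppose that Condition \ref{cond} holds.
\begin{enumerate}
\item[(i)] If $\x_1$ has a density and $T\ge n$, then $\bS_T\in\mathcal G$ almost surely, whatever $\bSig$ is.
\item[(ii)] If $\bSig\in\mathcal G$, then almost surely $\hat\theta(\bS_T)$ is defined for all large $T$ and converges to $\hat\theta(\bSig)$. Its ranks and Heywood cases eventually equal those of $\hat\theta(\bSig)$.
\item[(iii)] If $\bSig\in\mathcal G$ and $E\|\x_1\|^4<\infty$, then
\[
\sqrt T\big(\hat\theta(\bS_T)-\hat\theta(\bSig)\big)\overset d\to\mathcal N(\zero,\mathbf D\boldsymbol\Gamma\mathbf D^\tran).
\]
Here matrices are read as vectors, $\mathbf D$ is the derivative of $\hat\theta$ at $\bSig$, and $\boldsymbol\Gamma$ is the covariance of $\x_1\x_1^\tran$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $T\ge n$, the map from the data to $\bS_T$ is a submersion outside a null set, so preimages of null sets are null. This gives (i). Since $\mathcal G$ is open, (ii) follows from Theorem \ref{thm:min} and the strong law of large numbers. Part (iii) follows from the central limit theorem and the delta method.
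\end{proof}

The limit in (iii) is Gaussian even when the target lies on the noise floor, because the affected variances are eventually estimated without error. Part (i) also has a consequence for diagnostics. The estimate is almost surely unique and regular even when the true triple is not identified, so the rank of the information at the estimate cannot reveal that problem.

\section{Comparison of Conditions}

\subsection{Equal Channels}
For equal channels, Condition \ref{cond} has a closed form.

\begin{proposition}\label{prop:equal}
Let $n_c=m$, $r_c=q$, and $d_c=d$ for all $c$, with $r_0+Cq\le n$. For $C=2$, Condition \ref{cond} is equivalent to
\begin{equation}\label{eq:two}
r_0\le m-q,\qquad \tau(r_0)<2d .
\end{equation}
For $C\ge3$ it is equivalent to
\begin{equation}\label{eq:many}
L<N,\qquad r_0<(C-1)(m-q/2),
\end{equation}
together with $\tau(r_0-m)<d$ when $C=3$ and $m<r_0<3m/2$.
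\end{proposition}
\begin{proof}
The proof is in the Appendix.
\end{proof}

The inequalities \eqref{eq:many} are strict forms of the necessary Conditions 4 and 3 of \cite{stanton}. If either is strictly reversed, no full triple is regular. For the first this is a dimension count. For the second, take $[\A\ \B]$ with FCR. The $\sum_c(n-n_c)r_c$ structural zeros of $\B$ are then fewer than the $r_0Cq+\binom C2q^2$ infinitesimal rotations that mix different groups of factors. One such rotation therefore preserves the zeros, and \eqref{eq:tangent} is not direct. In the range of Proposition \ref{prop:equal} with $C\ge4$, Theorem \ref{thm:min} thus decides almost-everywhere uniqueness of the minimizer except when equality occurs in \eqref{eq:many}.

The second inequality in \eqref{eq:two} has no counterpart in \cite{stanton}, and some such restriction is needed. The model with $\mathbf n=(5,5)$ and $\mathbf r=(2,2,2)$ meets Conditions 1 and 4 there and has $L=47$. Its diagonal blocks contribute at most $30$ dimensions and its rank-two cross-covariance at most $16$, so no full triple is regular. Hence \cite[Thm.~2]{stanton} requires an additional hypothesis. That theorem is not used here.

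\subsection{Numeric Comparison}
Table \ref{tab} applies Proposition \ref{prop:equal} to the two configurations discussed in \cite[Sec.~V]{stanton}. In each, one more common factor would give $L>N$.

\begin{table}[h]
\centering
\caption{Largest guaranteed $r_0$ for three equal channels.}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
$n_c$ & $r_c$ & Global identifiability in \cite{stanton} & Condition \ref{cond}\\
\hline
8 & 2 & 9 & 12\\
15 & 5 & 14 & 23\\
\hline
\end{tabular}
\end{table}

In the simulations of \cite{stanton} for the first row, the estimation error did not decrease at $r_0=12$. By Proposition \ref{prop:generic}, the cause is not a lack of generic global identifiability.

\section{Discussion}

Identifiability of a typical model covariance and identifiability of the output of a fitting procedure are different properties. For full stationary points of the MFA likelihood, Condition \ref{cond} says exactly when the output is regular and identified for almost every input. It can be checked from $\mathbf n$ and $\mathbf r$ before data are collected, and it replaces an assumption about the unknown best approximation.

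Some cases remain open. The degenerate triples in Theorem \ref{thm:main} are stationary but need not be minimizers. We have not determined whether the minimizer alone is almost everywhere unique in every generically identifiable model. Channels with $r_c=0$ or $d_c=0$ were excluded, and the finite-sample statement does not cover $T<n$.

\section*{Appendix\\ Proofs}

For a set $F$ of sensors, let $\cI_F$ be the complex variety of $(\A,\B,\Om)$ with $\A$ and all $\B_c$ of FCR, $\Om$ symmetric, and
\begin{equation}\label{eq:inc}
\Om\A=\zero,\quad \Om_{cc}\B_c=\zero,\quad [\Om]_{ii}=0\ \ (i\in F).
\end{equation}
Write $\cI$ when $F$ contains all sensors. In that case \eqref{eq:inc} says that $\Om$ is orthogonal to \eqref{eq:tangent}.

A change of coordinates decouples the channels. Take $\Q\in\Sym(k)$, a $k\times n$ matrix $\V=[\V_1\cdots\V_C]$ of rank $k$, and an invertible $\bH=\blkdiag(\bH_1,\dots,\bH_C)$. Set
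\[
\Om=\bH^\tran\V^\tran\Q\V\bH,\qquad \Img\A=\Ker(\V\bH),
\]
and let $\Img\B_c$ be spanned by the first $r_c$ columns of $\bH_c^{-1}$. Note that $\rank\Om=\rank\Q$. The data $(\Q,\V,\bH)$, and the data $(\A,\B,\Om)$ with $\Om\A=\zero$, are both bundles over the same variety of tuples $(\Img\A,(\Img\B_c)_c,\Om)$. Their fibers are connected complex groups. Codimension, irreducibility, and the rank of the linearized equations may therefore be computed in either description.

For fixed $\Q$, the remaining equations split into one system per channel. For a matrix $\V_c$ with $m$ columns and vectors $\h_1,\dots,\h_\mu$, put $\W_c=\V_c^\tran\Q\V_c$ and define the system $\mathcal S(m,q,\mu)$ by
\begin{equation}\label{eq:system}
\begin{gathered}
\text{the first $q$ columns of $\W_c$ vanish},\\
\h_i^\tran\W_c\h_i=0\quad(i=1,\dots,\mu).
\end{gathered}
\end{equation}
It has $\tau(m)-\tau(m-q)+\mu$ equations. Channel $c$ contributes this system with $m=n_c$ and $q=r_c$, where the $\h_i$ are the columns of $\bH_c$ indexed by $F$. The \emph{excess} of a set of solutions is the number of equations minus its codimension. We will also use
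\begin{equation}\label{eq:incr}
\xi(b,w)-\xi(b-1,w)=w-3b+2 .
\end{equation}

\begin{lemma}\emph{(Excess of One Channel)}\label{lem:channel}
Fix $\Q$ of rank $\rho$, and write $\V_c=[\X\ \Y]$ where $\X$ has $q$ columns.
\begin{enumerate}
\item Solutions of $\mathcal S(m,q,\mu)$ with $\rank\Q\X=q-b$ exist only if $b\ge q-\rho/2$. For $\mu=0$ they then have excess $\xi(b,m+q-\rho)$. For any $\mu$, those with $\W_c\ne\zero$ have at most this excess.
\item The solutions with $\W_c=\zero$ have excess
\[
\tau\big((m-\lceil\rho/2\rceil)_+\big)-\tau(m-q)+\mu .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
After factoring out $\Ker\Q$, assume that $\Q$ is invertible of size $\rho$. Let $j=q-b$. The first line of \eqref{eq:system} says that $\Img\X$ is isotropic for $\Q$ and that the columns of $\Y$ are $\Q$-orthogonal to it. This requires $2j\le\rho$. The rank, isotropy, and orthogonality constraints together have codimension
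\[
(q-j)(\rho-j)+\tau(j)+j(m-q).
\]
Subtracting this from $\tau(m)-\tau(m-q)$ gives $\xi(b,m+q-\rho)$. If $\W_c\ne\zero$, each $\h_i$ is confined to a hypersurface. This proves the first part.

For the second, apply the first part to $\mathcal S(m,m,0)$. By \eqref{eq:incr}, the largest excess occurs at the smallest permitted value $b=(m-\lfloor\rho/2\rfloor)_+$, where it equals $\tau((m-\lceil\rho/2\rceil)_+)$. Adjusting for the number of equations gives the claim.
\end{proof}

\begin{lemma}\emph{(Monotonicity)}\label{lem:mono}
If Condition \ref{cond} holds for $\mathbf r$, it holds for every $\mathbf r'$ with $\zero\le\mathbf r'\le\mathbf r$.
\end{lemma}
\begin{proof}
Lowering a factor number preserves (a). Lowering $r_0$ by one replaces $k$ by $k+1$ and leaves the functions $e_c$ unchanged. Part (b) persists because $\beta_c$ is nonincreasing. The only new case of (c) is $\rho=k$, where $e_c(k)=0$ by (a) and (b).

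Now lower $r_c$ from $q$ to $q-1$. This does not increase $\beta_c$, so it remains to check $\alpha_c$. Put $w=n_c+q-\rho$, and let $b$ be permitted in \eqref{eq:alpha} for $q-1$. If $b$ is also permitted for $q$, use $\xi(b,w)\ge\xi(b,w-1)$. Otherwise $b<q-\rho/2$. Then $b+1$ is permitted for $q$, and
\[
\xi(b+1,w)-\xi(b,w-1)=w-2b-1>n_c-q-1\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\emph{(Irreducibility)}\label{lem:irred}
Let Condition \ref{cond} hold for $\mathbf r$, and consider the model with any factor numbers $\zero\le\mathbf r'\le\mathbf r$. Every $\cI_F$ is irreducible and has excess zero. Outside a proper subvariety, its points satisfy
\begin{equation}\label{eq:kernels}
\Ker\Om=\Img\A,\qquad \Ker\Om_{cc}=\Img\B_c\ \text{ for all $c$},
\end{equation}
and its real points give triples that are regular and identified in that model, for every $\bPhi$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:mono} the primes can be dropped. We still have $n_c-r_c\ge3$.

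\emph{Irreducibility.} Matrices $\Q$ of rank $\rho$ have codimension $\tau(k-\rho)$. A symmetric matrix with $\Om_{cc}=\zero$ has rank at most $2(n-n_c)$. By Lemma \ref{lem:channel}, the part of $\cI_F$ with $\rank\Q=\rho$ therefore has excess at most $\sum_c e_c(\rho)-\tau(k-\rho)$. For $\rho<k$ this is negative by (c).

Fix an invertible $\Q$ and one channel, with $m=n_c$ and $q=r_c$. Solutions with $\W_c=\zero$ either have negative excess or do not occur in $\cI_F$, by (b). Those with $\W_c\neq\zero$ and $b\ge1$ have negative excess, because $m+q\le k$ by (a).

Consider $b=0$. Since $2q<k$, the isotropic frames $\X$ form one orbit of the special orthogonal group, and $\Y$ ranges over a vector space. These matrices $\V_c$ thus form an irreducible variety. The form $\Q$ has rank $k-2q\ge m-q$ on $(\Img\X)^\perp$, so generically $\rank\W_c=m-q$. Solutions with smaller nonzero rank consequently have negative excess. When $\rank\W_c=m-q\ge3$, each $\h_i$ ranges over an irreducible quadric.

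The connected group $\mathrm{GL}(k)$ is transitive on invertible $\Q$. It follows that, apart from a set of negative excess, $\cI_F$ is an irreducible set of excess zero on which \eqref{eq:kernels} holds. By Krull's theorem, no irreducible component has negative excess. Hence that set is dense and $\cI_F$ is irreducible.

\emph{Regularity.} The variety $\cI$ contains all points with $\Om=\zero$, so it projects onto the space of FCR loadings. Since it is irreducible with excess zero, its generic fiber has dimension $\tau(k)-p=N-L$. This fiber is the orthogonal complement of \eqref{eq:tangent}, so generic loadings are regular. By density, the generic fiber also contains an $\Om$ satisfying \eqref{eq:kernels}.

\emph{Identification.} Let $\mathcal V$ be the Zariski closure of the model, which has dimension $L$. It is invariant under adding diagonal matrices. For generic $(\A,\B)$ and every $\bPhi$, the point $\R(\theta)$ is therefore smooth on $\mathcal V$, with tangent space \eqref{eq:tangent}.

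Suppose $\R(\tilde\theta)=\R(\theta)$. The differential of the parameterization at $(\tilde\A,\tilde\B,\tilde\bPhi)$ maps into this tangent space. The matrix $\Om$ found above thus satisfies $\Om\tilde\A=\zero$ and $\Om_{cc}\tilde\B_c=\zero$. By \eqref{eq:kernels}, $\Img\tilde\A\subset\Img\A$ and $\Img\tilde\B_c\subset\Img\B_c$. The components of $\tilde\theta-\theta$ then lie in the respective summands of \eqref{eq:tangent} and add to zero, so $\tilde\theta=\theta$.

This proves Proposition \ref{prop:generic}. Finally, each $\cI_F$ projects onto the FCR loadings, so the excluded loadings pull back to a proper subvariety.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}: sufficiency]
Fix ranks $\mathbf r'\le\mathbf r$ and a set $F$. Consider the real pairs $(\theta,\Om)$ that have these ranks, satisfy \eqref{eq:inc}, and have $[\bPhi]_{ii}=\epsilon$ outside $F$. Each Heywood case removes one parameter and one equation. By Lemma \ref{lem:irred}, these pairs form a semialgebraic set of dimension at most $L+\tau(k)-p=N$, where $L$, $k$, and $p$ are evaluated at $\mathbf r'$. The pairs that violate a conclusion of the lemma have dimension less than $N$.

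By \eqref{eq:resid}, $\bS=\R-\R\Om\R$ is a polynomial function of the pair. Outside a null set of $\bS$, every stationary triple is therefore regular and satisfies \eqref{eq:kernels}, and every full one is identified. Thus (i) implies (ii), which implies (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:min}]
By the preceding proof, the pairs $(\bS,\theta)$ with $\theta$ stationary form a semialgebraic set of dimension at most $N$. Partition it by ranks and Heywood cases, and apply semialgebraic cell decomposition \cite{bcr}. Outside a closed null set of $\bS$, the stationary triples are then given locally by finitely many analytic branches, each with constant ranks and Heywood cases. Enlarge the closed null set so that the conclusions of the preceding proof hold outside it.

A minimizer exists because the sublevel sets of $\ell$ are compact. The function $\bS\mapsto\min_\theta\ell(\bS;\theta)$ is concave, and hence differentiable almost everywhere. Where it is differentiable, its gradient equals $\R(\theta)^{-1}$ for every minimizer $\theta$. All minimizers then have the same sum and the same residual. By \eqref{eq:kernels} their loadings have the same images, and by regularity they coincide.

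Let $\mathcal G$ consist of the $\bS$ outside the closed null set that have a unique minimizer. At such a point the other branches have strictly larger values of $\ell$, and this persists nearby. So $\mathcal G$ is open, and (i)--(iii) hold.

If the minimizer is not full, it can be perturbed by any positive semidefinite rank-one matrix supported in some channel $c$. Hence $\Om_{cc}\succeq\zero$. By regularity, $\Img\B_c=\Ker\Om_{cc}$ contains no coordinate vector. All diagonal entries of $\Om_{cc}$ are therefore positive, and \eqref{eq:stat} makes every sensor of that channel a Heywood case. This proves (iv).

Suppose finally that no full triple is regular, so that $\dim\mathcal V<L$. Choose a full $\theta_0$ with $\bPhi\succ\epsilon\I$ such that the differential has rank $\dim\mathcal V$ and $\R(\theta_0)$ is smooth on $\mathcal V$. By the constant rank theorem, every real point of $\mathcal V$ near $\R(\theta_0)$ is the sum of infinitely many admissible triples. As $\bS$ tends to $\R(\theta_0)$, all minimizing covariances tend to $\R(\theta_0)$. This gives the last claim.
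\end{proof}

For the converse in Theorem \ref{thm:main}, consider the real pairs $(\theta,\Om)$ with $\theta$ full, $\bPhi\succ\epsilon\I$, and $\Om$ orthogonal to \eqref{eq:tangent}. Call a nonempty relatively open set of such pairs \emph{clean} if it is a manifold whose tangent spaces are the kernels of the linearized equations. For example, if $d\R$ has constant rank near $\theta$, then a small neighborhood of $(\theta,\zero)$ is clean.

\begin{lemma}\emph{(Reaching an Open Set of Inputs)}\label{lem:open}
For any factor numbers, let $\mathcal W$ be clean. Every $\bS$ in some nonempty open subset of $\mathrm{PD}(n)$ has a stationary triple that occurs in $\mathcal W$.
\end{lemma}
\begin{proof}
In local coordinates for $\theta$, let $\J=d\R$ and let $\M$ be the Hessian of $\theta\mapsto\tr\Om\R(\theta)$. The tangent space of $\mathcal W$ is given by $\M\dot\theta+\J^\tran\dot\Om=\zero$. Since $\M$ is symmetric, this space has dimension $N+\dim(\Ker\M\cap\Ker\J)$. The map $(\dot\theta,\dot\Om)\mapsto(\J\dot\theta,\dot\Om)$ on it has kernel $\Ker\M\cap\Ker\J$. Thus $(\theta,\Om)\mapsto(\R,\Om)$ has rank $N$.

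Pass to a small open subset on which $(\theta,\Om)\mapsto\R$ has constant rank, with image a manifold $\mathcal Y$. The pairs $(\R,\Om)$ lie in the normal bundle of $\mathcal Y$. That bundle has dimension $N$, so they fill an open subset of it.

On this bundle, $(\R,\Om)\mapsto\R-\R\Om\R$ is a local diffeomorphism near the zero section. Indeed, if $\Om$ is normal and $\R\Om\R$ is tangent, then $\tr\Om\R\Om\R=0$ and so $\Om=\zero$. Scaling $\Om$ by a small positive constant preserves \eqref{eq:inc} and gives the required open set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}: necessity]
Assume that Condition \ref{cond} fails. We prove the last sentence of the theorem, which contradicts (iii).

\subsubsection*{Case 1: (a) fails for channel $c$}
If $r_0+r_c>n$, then $\Img\A$ meets $\Img\B_c$ nontrivially for every full triple. No full triple is regular, and Lemma \ref{lem:open} applies.

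Otherwise consider the model with $r_0-1$ common factors and $r_c+1$ distinct factors in channel $c$. Apply Lemma \ref{lem:open} near generic loadings $\A',\B'$ of that model, and let $\Om$ be the residual of a resulting stationary triple. The columns of $\Om\B'_c$ vanish in channel $c$ and are orthogonal to $\A'$. They therefore lie in a space of dimension $(n-n_c-r_0+1)_+\le r_c$.

After a rotation, we can write $\B'_c=[\mathbf b\ \B_c]$ with $\Om\mathbf b=\zero$. Setting $\A=[\A'\ \mathbf b]$ gives a full stationary triple of the original model with the same sum. It is not regular, because $\mathbf b\mathbf y^\tran+\mathbf y\mathbf b^\tran$ lies in $\cT(\A)\cap\cT(\B_c)$ for any column $\mathbf y$ of $\B_c$.

\subsubsection*{Case 2: (a) holds}
For $0\le\rho\le k$, define
\[
\Delta(\rho)=\textstyle\sum_c e_c(\rho)-\tau(k-\rho),
\]
and let $\Delta^*$ be its maximum. Since $\alpha_c(k)=0$, we have $\Delta^*\ge0$. Within a channel, write $m=n_c$, $q=r_c$, $w=m+q-\rho$, and $a=m-\lceil\rho/2\rceil$. The aim is to construct clean sets of excess $\Delta^*$.

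\emph{Step 1: choosing a pattern.} If $\lfloor\rho/2\rfloor>q$, then $b=0$ is permitted in \eqref{eq:alpha}. Otherwise the smallest permitted value is $b_0=q-\lfloor\rho/2\rfloor$, and
\begin{equation}\label{eq:b0}
0\le\xi(b_0,w)=\tau(a)-\tau(a-b_0)\le\beta_c(\rho).
\end{equation}
The last inequality uses $a-b_0\ge m-q-1$ and $\tau(m-q-1)=d_c+q$. It also uses $\rho\le2q+1\le2(n-n_c)$, which follows from (a). In either case $\alpha_c(\rho)\ge0$.

Call the channel \emph{saturated} at $\rho$ if $\beta_c(\rho)\ge\alpha_c(\rho)$. Then $a\ge1$, because $d_c>0$. For an unsaturated channel, let $b_c$ be the smallest maximizer in \eqref{eq:alpha}. By \eqref{eq:b0}, $q-b_c<\lfloor\rho/2\rfloor$. If $b_c>0$, then $b_c-1$ is permitted and \eqref{eq:incr} gives $w\ge3b_c-1$. Hence
\begin{equation}\label{eq:unsat}
\rho-2(q-b_c)\ge2,\qquad b_c=0\ \text{ or }\ w\ge2b_c .
\end{equation}

An odd $\rho$ with a saturated channel cannot maximize $\Delta$. To see this, let $s$ be the sum of the $b_c$ over unsaturated channels, and keep the same choices at $\rho\pm1$. A saturated channel has $\beta_c(\rho-1)\ge\beta_c(\rho)+2$ and $\beta_c(\rho+1)=\beta_c(\rho)$. If $s\ge k-\rho$, then
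\[
\Delta(\rho-1)-\Delta(\rho)\ge s+1-(k-\rho)>0 .
\]
Otherwise $\rho<k$ and $\Delta(\rho+1)-\Delta(\rho)\ge k-\rho-s>0$.

A \emph{pattern} is a maximizer $\rho$ of $\Delta$ together with this labeling of the channels. When $\Delta^*=0$ we also admit the \emph{main pattern}, in which $\rho=k$ and every channel is declared unsaturated with $b_c=0$. It satisfies \eqref{eq:unsat} and attains $e_c(k)=0$ in every channel. Fix a pattern, and write $\nu=k-\rho$ and $e_c=e_c(\rho)$.

\emph{Step 2: a real manifold of solutions.} Take $\Q=\blkdiag(\bar\Q,\zero)$, where $\bar\Q$ is invertible with signature $(\lceil\rho/2\rceil,\lfloor\rho/2\rfloor)$. Let $\bar\V_c$ and $\V'_c$ be the first $\rho$ and last $\nu$ rows of $\V_c$. The equations do not constrain $\V'_c$. Put $\cK_c=\Ker\bar\V_c$ and $\lambda_c=\dim\cK_c$.

In an unsaturated channel, take $\bar\V_c=[\X\ \Y]$ with $\Img\X$ isotropic of dimension $j=q-b_c$ and with the columns of $\Y$ in $(\Img\X)^\perp$. By \eqref{eq:unsat}, $\bar\Q$ is indefinite on that space. We can thus choose $\Y$ so that $\W_c$ is indefinite and $\bar\V_c$ has its maximal rank $\min\{\rho-j,m-b_c\}$. If $b_c>0$, then \eqref{eq:unsat} shows that this rank is $\rho-j$, so $\lambda_c=w-b_c$. Choose a basis $\h_1,\dots,\h_m$ with $\h_i^\tran\W_c\h_i=0$ and $\W_c\h_i\ne\zero$.

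In a saturated channel, $\rho$ is even. Take $\bar\V_c$ with isotropic image of dimension $\rho/2$ and with its first $q$ columns of maximal rank. Then $\W_c=\zero$, $\lambda_c=a$, and the $\h_i$ are unconstrained. Put $b_c=(q-\rho/2)_+$.

The count in Lemma \ref{lem:channel} shows that in both cases these choices form a real manifold of codimension $p_c-e_c$. Letting $\mathrm{GL}(k,\mathbb R)$ move $\Q$ gives a manifold $\mathcal X$ of solutions with codimension
\[
\tau(\nu)+\textstyle\sum_c(p_c-e_c)=p-\Delta^* .
\]
For the moment, $\V$ and $\bH$ are allowed to be rank deficient.

We next arrange that $\bar\V=[\bar\V_1\cdots\bar\V_C]$ has rank $\rho$. First, $\sum_c\rank\bar\V_c\ge\rho$. This is clear if every block has FCR. A block without FCR has rank at least $\rho/2$, so it is also clear if there are two such blocks. If only block $c$ lacks FCR, the sum is $\rho/2+n-n_c$ or $\rho-j+n-n_c$. The first is at least $\rho$ because $\beta_c(\rho)$ is finite, and the second is at least $\rho$ by (a).

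Now suppose that two subspaces $\mathcal U$ and $\mathcal U'$ intersect nontrivially and do not span $\mathbb R^\rho$. Choose a nonisotropic vector $\mathbf u\notin\mathcal U+\mathcal U'$ that is not $\bar\Q$-orthogonal to $\mathcal U\cap\mathcal U'$. Reflecting $\mathcal U'$ along $\mathbf u$ changes the sum to $\mathcal U+\mathcal U'+\mathbb R\mathbf u$. Applying such reflections to the blocks in turn gives $\rank\bar\V=\rho$, and it changes neither $\W_c$ nor $\cK_c$.

\emph{Step 3: relations among the linearized equations.} Let $\cT_c=\cT([\I_q\ \zero]^\tran)\subset\Sym(m)$. A linear combination of the equations of channel $c$ has the form $\tr\W_c\Z_c$, where
\[
\Z_c=\Z_c^0+\textstyle\sum_i\varphi_i\h_i\h_i^\tran,\qquad \Z_c^0\in\cT_c .
\]
Its derivatives in $\V_c$ and in the $\h_i$ vanish exactly when $\Z_c\in\Sym(\cK_c)$ and $\varphi_i\W_c\h_i=\zero$ for all $i$. Let $\mathcal Z_c$ be the space of such coefficients $(\Z_c^0,\boldsymbol\varphi)$. Since $\cK_c$ meets the span of the first $q$ coordinates in dimension $b_c$,
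\[
\dim\big(\cT_c\cap\Sym(\cK_c)\big)=\tau(\lambda_c)-\tau(\lambda_c-b_c).
\]
In an unsaturated channel $\boldsymbol\varphi=\zero$, so $\dim\mathcal Z_c=\xi(b_c,w)=e_c$. Put $\mu_c=0$ there.

In a saturated channel, put $\mu_c=\tau(a-b_c)-d_c$. This equals $m$ if $b_c>0$ and equals $e_c\ge0$ otherwise. The quotient $\Sym(m)/(\cT_c+\Sym(\cK_c))$ has dimension
\[
\tau(m-q)-\tau(a-b_c)=m-\mu_c .
\]
Choose the $\h_i$ with $i>\mu_c$ so that the matrices $\h_i\h_i^\tran$ form a basis of this quotient, and take the other $\h_i$ in $\cK_c$. Then $\mathcal Z_c$ consists of $\Z_c^0\in\cT_c\cap\Sym(\cK_c)$ and arbitrary $\varphi_1,\dots,\varphi_{\mu_c}$, with the remaining $\varphi_i$ zero. Again $\dim\mathcal Z_c=e_c$.

Including the derivative in $\Q$, the relations among all $p$ linearized equations form the kernel of
\begin{equation}\label{eq:onto}
\textstyle\bigoplus_c\mathcal Z_c\to\Sym(\nu),\qquad (\Z_c)_c\mapsto\sum_c\V'_c\Z_c\V_c'^{\tran}.
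\end{equation}

\emph{Step 4: the map \eqref{eq:onto} is generically surjective.} The free data are the $\V'_c$ and the vectors $\h_i\in\cK_c$. We may assume $\nu\ge1$. Since $\tau(\nu)\le\sum_c e_c\le\sum_c\tau(\lambda_c)$, we have $\nu\le\sum_c\lambda_c$. Generically, then, $[\V'_1\cdots\V'_C]$ has rank $\nu$ on $\bigoplus_c\cK_c$. Restrict to such data, for which $\V$ has rank $k$.

Suppose that \eqref{eq:onto} is never surjective. The same then holds for complex data, so each choice admits a nonzero $\Q'\in\Sym(\nu)$ orthogonal to the image. In suitable bases of the $\cK_c$, orthogonality is exactly the collection of systems $\mathcal S(\lambda_c,b_c,\mu_c)$ for $\Q'$ and the restrictions of the $\V'_c$. The $c$th system has $e_c$ equations. Every choice of data has a line of solutions $\Q'$, so the solutions with $\Q'\ne\zero$ have codimension less than $\tau(\nu)$.

Fix $\Q'$ of rank $\rho'\ge1$. We claim that channel $c$ contributes excess at most $e_c(\rho+\rho')$.

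Consider first the solutions covered by part 1 of Lemma \ref{lem:channel}, which include all solutions when $\mu_c=0$. If $b_c=0$, their excess is at most zero. If $b_c>0$, then $\lambda_c+b_c=w$. Their excess is then at most $\xi(b,w-\rho')$ for some $b$ with $(b_c-\rho'/2)_+\le b\le b_c$. Because $b_c\ge q-\rho/2$, this $b$ is permitted in \eqref{eq:alpha} at $\rho+\rho'$. In both cases the excess is at most $\alpha_c(\rho+\rho')$.

The remaining solutions belong to a saturated channel, with $\Q'$ vanishing on $\V'_c\cK_c$. This forces $\rho'\le2\sum_{c'\ne c}\lambda_{c'}$. Since $\rank\bar\V=\rho$, we also have $\rho/2\le\sum_{c'\ne c}(n_{c'}-\lambda_{c'})$. Hence $\rho+\rho'\le2(n-n_c)$, and part 2 of Lemma \ref{lem:channel} gives excess
\[
\tau\big((a-\lceil\rho'/2\rceil)_+\big)-d_c=\beta_c(\rho+\rho').
\]
This proves the claim.

It follows that for some $1\le\rho'\le\nu$,
\[
\tau(\nu-\rho')+\textstyle\sum_c\big(e_c(\rho)-e_c(\rho+\rho')\big)<\tau(\nu).
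\]
This says $\Delta(\rho+\rho')>\Delta(\rho)$, which contradicts the choice of $\rho$.

\emph{Step 5: conclusion.} At a point where \eqref{eq:onto} is surjective, its kernel has dimension $\Delta^*$. The linearized equations there have rank $p-\Delta^*$, which is the codimension of $\mathcal X$. By the implicit function theorem, the solution set coincides with $\mathcal X$ near this point, and the rank is constant on it. A small perturbation of the unconstrained $\h_i$ makes $\bH$ invertible. Each pattern thus gives a clean set of excess $\Delta^*$. On it $\rank\Om=\rho$, and $\Om_{cc}=\zero$ exactly for the saturated channels.

Over the regular loadings, $\cI$ is a vector bundle, so it is smooth and irreducible with excess zero. If $\Delta^*>0$, the clean set therefore contains no regular triple.

Suppose $\Delta^*=0$. As (b) or (c) fails, some pattern has $\rho<k$ or has a saturated channel. On its clean set, either $\rank\Om<k$ or some fixed $\Om_{cc}$ vanishes. Neither happens on the clean set of the main pattern. If both sets contained regular triples, each would contain a nonempty open set of real points of the vector bundle. Such a set is Zariski dense, so the polynomial identities holding on the first would hold on the second, a contradiction.

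In every case some clean set contains no regular triple, and Lemma \ref{lem:open} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:equal}]
Put $s=k-m$, so that (a) reads $s\ge q$. All channels have the same $\alpha_c$ and $\beta_c$, so the two functions can be treated separately.

\emph{Terms from $\alpha_c$.} The choice $b=0$ never violates (c). For $1\le b\le q$, the quantity $C\xi(b,m+q-\rho)-\tau(k-\rho)$ is largest at $\rho=k-Cb$. There it equals
\[
Cb\,[(C-3)b/2+q-s],
\]
and $b$ is permitted because $k\ge Cq$. For $C=2$ these values are negative by (a). For $C\ge3$ they are all negative exactly when $s>(C-1)q/2$. This is the second inequality in \eqref{eq:many}, and it implies (a).

\emph{Terms from $\beta_c$.} We need $C\beta_c(\rho)<\tau(k-\rho)$ for $0\le\rho\le k$, and $\beta_c$ is finite on this range. An odd $\rho<k$ is covered by $\rho+1$. An odd $\rho=k$ is covered by $k-1$, because $\beta_c(k)\ge0$ implies $\beta_c(k-1)\ge1$. For $\rho\ge2m$ the inequality is automatic. It remains to require
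\[
\gamma(i)=C[\tau(m-i)-d]-\tau(k-2i)<0
\]
for integers $0\le i\le\min\{m,k/2\}$. Here $\gamma(0)=L-N$ and
\[
\gamma(i+1)-\gamma(i)=2k-Cm-1+(C-4)i .
\]

For $C=2$, the maximum is $\gamma(m-r_0)=\tau(r_0)-2d$.

For $C=3$, the maximum is $\gamma(m)<0$ if $r_0\le m$. It is $\gamma(3m-2r_0)=3[\tau(r_0-m)-d]$ if $m<r_0<3m/2$, and it is $\gamma(0)$ otherwise.

For $C\ge4$, the function $\gamma$ is decreasing if $k<2m$. If $k\ge2m$, it is convex with $\gamma(m)<0$. In both cases $\gamma(0)<0$ suffices.
\end{proof}

\end{document}
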